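# Inter-Chain Adaptation Propagates Chaos for Order N² Iterations on Arbitrary Targets, but Not Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Markov chain Monte Carlo (MCMC) methods often tune a common step size from the pooled acceptance rates of $N$ chains. Wang, Kasprzak and Huggins (2023) showed that such chains become independent as $N\to\infty$, in the weak topology and after a fixed number of iterations. We prove asymptotic independence in total variation, uniformly over the first $cN^2$ iterations. For the random walk and Barker kernels, both $c$ and the target density are arbitrary. The only requirement is that the initial distribution has finite Kullback–Leibler divergence from the target. For the Langevin kernel, the result holds for some $c>0$ when the log density has a Lipschitz gradient. We assume no mixing rate, tail condition, or stability of the adaptation. We also construct a continuous target on which asymptotic independence fails after polynomially many iterations, even from exact initial samples. Thus no superpolynomial horizon is possible at this level of generality.

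## 1 INTRODUCTION

Running many Markov chains in parallel allows them to share what they learn about tuning, an approach known as inter-chain adaptation (Craiu et al., 2009). The TADDAA diagnostic of Wang et al. (2023) uses it to assess a variational approximation: $N$ chains start from the approximation, adapt a common step size, and are finally treated as an independent sample. In support of this last step, Wang et al. prove *propagation of chaos*. Assuming continuous target and proposal densities and finite second moments, they show that any $k$ chains converge weakly to independent ones as $N\to\infty$, for each fixed iteration $t$.

In applications the number of iterations can be comparable to $N$ or much larger, and existing tools for that regime need strong assumptions. General bounds for mean-field Markov chains grow geometrically in $t$ unless the limiting dynamics are stable (Del Moral, 2004; Vuckovic, 2026), so they reach only $t=O(\log N)$. Time-uniform bounds rely on contraction or functional inequalities (Durmus et al., 2020; Lacker and Le Flem, 2023). Polynomial horizons are known for Vlasov-type systems near stable equilibria (Caglioti and Rousset, 2007).

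The theory of adaptive MCMC instead uses containment (Roberts and Rosenthal, 2007) or boundedness in probability (Craiu et al., 2015; Chotard, 2026), which must be verified separately. For unconstrained step-size adaptation of one chain, Vihola (2011) treats regular targets with compact support or super-exponential tails. Such conditions are hard to check for the complex posteriors on which a diagnostic is most needed.

In this paper, we prove propagation of chaos in total variation for order $N^2$ iterations without any of these conditions (Theorem 1). For the Barker kernel, which Wang et al. recommend, the target can be discontinuous, heavy-tailed, and have infinitely many modes. At fixed times, we remove their assumptions on the target and on moments for every proposal family they allow (Proposition 2). Finally, we show that their theorem cannot be made uniform in time under its own assumptions (Theorem 4).

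## 2 PRELIMINARIES

Let $\pi$ denote both a probability distribution on $\mathbb R^d$ and its density. Write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, and let $\phi_h$ be the $\mathcal N(0,hI_d)$ density. The step size is always $h=e^\psi$.

**Metropolis–Hastings Kernels.** The kernel $P_\psi$ proposes from a density $q_\psi(x,\cdot)$ and accepts with probability
$$\alpha_\psi(x,y)=1\wedge\frac{\pi(y)q_\psi(y,x)}{\pi(x)q_\psi(x,y)},$$
taken to be $1$ if the denominator vanishes. Set $a_\psi(x)=\int\alpha_\psi(x,y)q_\psi(x,y)\,dy$. The Barker proposal (Livingstone and Zanella, 2022) is
$$q_\psi(x,y)=\phi_h(y-x)\prod_{i=1}^d\frac{2}{1+e^{-(y_i-x_i)b_i(x)}}.\tag{1}$$
Usually $b=\nabla\log\pi$, but we allow any measurable $b$. The choice $b=0$ gives random walk Metropolis–Hastings (RWMH). The Metropolis-adjusted Langevin algorithm (MALA) has $q_\psi(x,y)=\phi_h(y-x-\frac h2\nabla\log\pi(x))$. Fixed preconditioning is a linear change of coordinates, so we omit it.

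**Inter-chain Adaptation.** Fix $\psi^{(0)}\in\mathbb R$ and $\alpha_*\in(0,1)$, and draw $X^{(0)}_{1:N}$ i.i.d. from $\hat\pi^{(0)}$. Given the history $\mathcal F_t$ up to time $t$, the chains take independent steps from $P_{\psi^{(t)}}$. Let $A_j^{(t)}$ be the acceptance probability of the proposal of chain $j$, and let $\bar A^{(t)}$ be the average over $j$. The update of Wang et al. (2023) is
$$\psi^{(t+1)}=\psi^{(t)}+\gamma_t(\bar A^{(t)}-\alpha_*),\qquad\gamma_t=(t+1)^{-1/2}.$$
We write $\nu_N^{(t)}$ for the empirical distribution of $X^{(t)}_{1:N}$.

**The Mean-Field Limit.** Starting from $\bar\nu^{(0)}=\hat\pi^{(0)}$ and $\bar\psi^{(0)}=\psi^{(0)}$, define
$$\bar\nu^{(t+1)}=\bar\nu^{(t)}P_{\bar\psi^{(t)}},\qquad\bar\psi^{(t+1)}=\bar\psi^{(t)}+\gamma_t\{\bar\nu^{(t)}(a_{\bar\psi^{(t)}})-\alpha_*\}.$$

## 3 ASYMPTOTIC INDEPENDENCE OVER LONG RUNS

### 3.1 A Quadratic Horizon

**Theorem 1.** *Suppose $\mathrm{KL}(\hat\pi^{(0)}\mid\pi)<\infty$. The following holds for every $c>0$ under Assumption 1(a) below, and for some $c>0$ under Assumption 1(b). For every $k\in\mathbb N$ and every bounded measurable $f$, as $N\to\infty$,*
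$$\max_{t\le cN^2}\big\|\mathrm{Law}(X^{(t)}_{1:k})-(\bar\nu^{(t)})^{\otimes k}\big\|\to0,\tag{2}$$
$$\max_{t\le cN^2}\big|\nu_N^{(t)}(f)-\bar\nu^{(t)}(f)\big|\to0\quad\text{in probability}.\tag{3}$$
*Moreover, $\|\bar\nu^{(t)}-\pi\|\to0$ as $t\to\infty$.*

All proofs are in the appendices.

**Assumption 1.** One of the following holds.

- **(a)** The proposal has the form (1).
- **(b)** The kernel is MALA, $\pi>0$, and $\nabla\log\pi$ is Lipschitz.

Case (a) places no condition on $\pi$. In variational inference, the condition on $\hat\pi^{(0)}$ says only that the objective is finite. The maximum in (3) is taken along each run, so the conclusion also applies at data-dependent stopping times.

**Remark (other gains).** For a horizon $T$, the proof uses only that $\gamma_t\in(0,1]$ decreases to zero, that $\sum_{t<T}\gamma_t\le2\sqrt c\,N$, and that $\log T=o(N)$. Gains $(t+1)^{-r}$ therefore give a horizon of order $N^{1/(1-r)}$ for $0<r<1$, and $e^{o(N)}$ for $r=1$.

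At fixed times much less is needed. The next result contains the theorem of Wang et al. (2023).

**Proposition 2.** *Suppose $\psi\mapsto q_\psi(x,y)$ is continuous for all $x,y$. Then, for arbitrary $\pi$ and $\hat\pi^{(0)}$, the convergences in (2) and (3) hold at each fixed $t$.*

### 3.2 Comparison with an Exact Sample

Over long runs we do not track the distance between $\psi^{(t)}$ and $\bar\psi^{(t)}$. Instead, we compare all $N$ chains with an exact sample from $\pi$.

**Proposition 3.** *Under the hypotheses of Theorem 1, and with $c$ quantified as there, there exist $B<\infty$, a compact interval $I$, and events $\mathcal G_N$ on an extended probability space such that $\mathbb P(\mathcal G_N)\to1$ and, for all $t\le cN^2$,*
$$\psi^{(t)}\in I\ \text{ on }\mathcal G_N,\qquad\mathbb P\big(\mathcal G_N,\ X^{(t)}_{1:N}\in\cdot\,\big)\le e^{BN}\pi^{\otimes N}(\cdot).$$

The key observation is that $d\psi\otimes\pi^{\otimes N}$ is almost invariant for the adaptive algorithm. One iteration inflates it by a factor $1+O(\gamma_t)$, with a constant independent of $N$. The accumulated factor is $e^{O(\sqrt t)}$, which is $e^{O(N)}$ up to $t=cN^2$.

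Using an $e^{O(N)}$ density bound to transfer equilibrium estimates is an idea from hydrodynamic limits (Guo et al., 1988; Kipnis et al., 1989). Here it shows that few chains lie in any set of small $\pi$-measure. We then finish with the parameter-freezing argument of Roberts and Rosenthal (2007), using Dini's theorem as in Craiu et al. (2015).

### 3.3 Failure at a Polynomial Horizon

**Theorem 4.** *Consider RWMH with $d=1$, $\alpha_*=0.234$ and $h^{(0)}=2.4^2$. There exist a bounded continuous density $\pi$, a continuous $f:\mathbb R\to[0,1]$, and integers $N_k\to\infty$ with the following property. Whenever $\mathrm{KL}(\hat\pi^{(0)}\mid\pi)<\infty$, there are times $t_k<2N_k^{48}$ such that the systems with $N_k$ chains satisfy*
$$\mathbb Ef(X_1^{(t_k)})\to0,\qquad\text{whereas}\qquad\bar\nu^{(t_k)}(f)\to\pi(f)\ge0.99.$$

The tuning constants are those of Wang et al. (2023), and all their assumptions hold if $\hat\pi^{(0)}$ has compact support. One may also take $\hat\pi^{(0)}=\pi$.

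The target has alternating short and long modes, separated by unequal gaps. A chain in a long mode raises the shared step size slightly, which favors crossing the wider gap on its right. A chain in a short mode lowers the step size, which favors the narrower gap, again on its right. This resembles a feedback ratchet (Cao et al., 2004). Transience caused by diminishing adaptation was previously exhibited for a single Gibbs sampler with a specially designed rule (Łatuszyński et al., 2013).

## 4 CONCLUSION AND LIMITATIONS

For RWMH and Barker, sharing a step size preserves asymptotic independence for order $N^2$ iterations on every target. For RWMH, the largest exponent valid for all targets lies between $2$ and $48$. We have not determined it, nor tried to optimize the upper value. Theorem 1 gives no convergence rate and does not cover Hamiltonian Monte Carlo. Like the original theorem, it does not by itself establish the coverage of confidence intervals, which requires a central limit theorem.

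## A PROPERTIES OF THE KERNELS

Call a family of laws on $[0,1]$, indexed by $\psi$, *$\ell$-regular* if they are the laws of $w(\psi,\xi)$ with $\xi\sim\rho_\psi$, where
$$|w(\psi,\xi)-w(\psi',\xi)|\le\ell|\psi-\psi'|,\qquad\|\rho_\psi-\rho_{\psi'}\|\le\ell|\psi-\psi'|.$$
To one step $X\to X'$ with acceptance probability $A$, we attach an *output* $Z$ that contains $X'$.

**Case (a).** Set $Z=X'$, $\bar\pi=\pi$ and $V\equiv1$. The Gaussian factor in (1) cancels from the acceptance ratio, so $\alpha_\psi=\alpha$ does not depend on $\psi$. Under $q_\psi(x,\cdot)$, the variable $|y-x|^2/h$ is $\chi_d^2$, and $\partial_\psi\log q_\psi=(|y-x|^2/h-d)/2$. Hence
$$\|q_\psi(x,\cdot)-q_{\psi'}(x,\cdot)\|\le\sqrt d\,|\psi-\psi'|.\tag{4}$$

**Case (b).** Let $U=-\log\pi$, $\bar\pi=\pi\otimes\mathcal N(0,I_d)$ and $V(x,p)=1+|p|^2+|\nabla U(x)|^2$. Define $\Phi_\psi(x,p)=(y,p^*)$ by
$$y=x+\sqrt h\,p-\tfrac h2\nabla U(x),\qquad p^*=-p+\tfrac{\sqrt h}2\{\nabla U(x)+\nabla U(y)\}.$$
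This is a leapfrog step followed by a sign change, so it is a volume-preserving involution. Put $r_\psi(z)=\bar\pi(\Phi_\psi z)/\bar\pi(z)$. MALA draws $p\sim\mathcal N(0,I_d)$ and sets $z=(X,p)$. It outputs $Z=\Phi_\psi z$ with probability $A=1\wedge r_\psi(z)$, and $Z=z$ otherwise.

**Lemma 5.** *Under Assumption 1, for each compact interval $I$ there is $L<\infty$, equal to $\sqrt d$ in case (a), such that:*

1. *If $X\sim\pi$, then $Z\sim\bar\pi$, and the laws of $A$ given $Z=z$ are $LV(z)$-regular on $I$.*
2. *In case (b), let $\psi\in I$, $z=(x,p)$ and $\Phi_\psi z=(y,p^*)$. Then $\theta\mapsto\log q_\theta(x,y)$ and $\theta\mapsto\alpha_\theta(x,y)$ are $L\{V(z)\wedge V(\Phi_\psi z)\}$-Lipschitz on $I$.*
3. *$\bar\pi(e^{\lambda V})<\infty$ for some $\lambda>0$.*
4. *$\pi(a_\psi)\to1$ as $\psi\to-\infty$, and $\pi(a_\psi)\to0$ as $\psi\to\infty$.*
5. *If $\pi(x)>0$, then $\psi\mapsto P_\psi(x,\cdot)$ is continuous in total variation, and $\sup_{\psi\in I}\|P_\psi^m(x,\cdot)-\pi\|\to0$ as $m\to\infty$.*

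*Proof. Parts 1 and 2.* In case (a), detailed balance describes the law of $A$ given $X'=x$ as follows. Draw $y\sim q_\psi(x,\cdot)$. Return $\alpha(y,x)$ with probability $\alpha(x,y)$, and return $\alpha(x,y)$ otherwise. By (4), this family is $\sqrt d$-regular, with $w(\psi,\xi)=\xi$.

In case (b), detailed balance shows that, given $Z=z$, the step was accepted with probability $1\wedge r_\psi(z)$. If it was, then $A=1\wedge r_\psi(z)^{-1}$. Otherwise $A=1\wedge r_\psi(z)$. All three quantities are $1$-Lipschitz functions of $\log r_\psi(z)$.

For $\psi\in I$, the vectors $y-x$, $\nabla U(y)$ and $p^*$ have norm at most $C\sqrt{V(z)}$. Also, $y$ and $p^*$ are $C\sqrt{V(z)}$-Lipschitz in $\psi$. Thus
$$\log r_\psi(z)=U(x)-U(y)+\tfrac12(|p|^2-|p^*|^2)$$
is $CV(z)$-Lipschitz in $\psi$, which proves part 1.

Up to terms free of $\theta$,
$$\log q_\theta(x,y)=-\tfrac d2\theta-\tfrac12e^{-\theta}|y-x|^2-\tfrac18e^\theta|\nabla U(x)|^2.$$
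So both $\log q_\theta(x,y)$ and $\log q_\theta(y,x)$ are $CV(z)$-Lipschitz on $I$. Applying this statement to $\Phi_\psi z$, which swaps $x$ and $y$, gives part 2.

*Part 3.* Only case (b) needs an argument. We include a proof of the known fact that $\nabla U$ is sub-Gaussian under $\pi$. Let $\nabla U$ be $M$-Lipschitz, and put $S(x)=x-\nabla U(x)/(2M)$. Then $U(Sx)\le U(x)-\frac3{8M}|\nabla U(x)|^2$ and $|Sx-Sy|\ge|x-y|/2$. Therefore
$$\int e^{-U+3|\nabla U|^2/(8M)}\,dx\le\int e^{-U(Sx)}\,dx\le2^d.$$

*Part 4.* We have
$$\pi(a_\psi)=\iint\min\{\pi(x)q_\psi(x,y),\pi(y)q_\psi(y,x)\}\,dx\,dy.$$
Since $q_\psi\le Ch^{-d/2}$, this is at most $\pi(E^c)+C|E|h^{-d/2}$ for every ball $E$. This gives the limit as $h\to\infty$.

As $h\to0$, rescaling by $\sqrt h$ shows that $q_\psi(x,\cdot)-\phi_h(\cdot-x)\to0$ in $L^1$ for each $x$. Also, $\iint|\pi(x)-\pi(y)|\phi_h(y-x)\,dx\,dy\to0$ by continuity of translation in $L^1$. The two arguments of the minimum are thus probability densities whose $L^1$ distance tends to zero.

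*Part 5.* The accepted part of $P_\psi(x,\cdot)$ has a density that is continuous in $\psi$ and bounded by $q_\psi(x,\cdot)$. The latter is $L^1$-continuous by Scheffé's lemma. So $P_\psi(x,\cdot)$ is continuous in total variation, and by induction and dominated convergence so is $P^m_\psi(x,\cdot)$.

The accepted density is positive on $\{\pi>0\}^2$, so $P_\psi$ is $\pi$-irreducible and aperiodic. Such a Metropolis–Hastings kernel converges in total variation from every point of $\{\pi>0\}$ (Tierney, 1994, Theorem 1 and Corollary 2). The distance is nonincreasing in $m$, so Dini's theorem makes the convergence uniform on $I$. ∎

## B PROOFS

If $\xi_1,\dots,\xi_N\in[0,1]$ are independent with means at most $\rho\in(0,1)$, Chernoff's bound with parameter $\log(1/\rho)$ gives
$$\mathbb P\Big(\frac1N\sum_j\xi_j\ge u\Big)\le(2\rho^u)^N.\tag{5}$$

### B.1 Proof of Theorem 1

We deduce the theorem from Propositions 2 and 3, which are proved afterwards. Let $T=\lfloor cN^2\rfloor$. By Proposition 3, (5) and a union bound, for each $u>0$ there is $\rho>0$ such that
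$$\pi(E)\le\rho\quad\Longrightarrow\quad\mathbb P\Big(\max_{t\le T}\nu_N^{(t)}(E)\ge u\Big)\to0.\tag{6}$$

Fix $\epsilon>0$. By Lemma 5(5), we can choose $m$ so that (6), with $u=\epsilon$, applies to
$$\Big\{x:\sup_{\psi\in I}\|P_\psi^m(x,\cdot)-\pi\|>\epsilon\Big\}.$$
We can then choose $r>0$ so that (6), with $u=\epsilon/m$, applies to
$$\Big\{x:\sup_{\psi,\psi'\in I,\ |\psi-\psi'|\le r}\|P_\psi(x,\cdot)-P_{\psi'}(x,\cdot)\|>\epsilon/m\Big\}.$$
Take $t_1\ge m$ with $m\gamma_{t_1-m}\le r$. For $t\ge t_1$, put $s=t-m$ and
$$R_t=\frac1N\sum_{j=1}^N\Big\{\|P^m_{\psi^{(s)}}(X_j^{(s)},\cdot)-\pi\|+\sum_{i=s}^{t-1}\|P_{\psi^{(i)}}(X_j^{(i)},\cdot)-P_{\psi^{(s)}}(X_j^{(i)},\cdot)\|\Big\}.$$
Then $R_t\le m+1$ always, and $\max_{t_1\le t\le T}R_t\le4\epsilon$ with probability tending to one.

For $f$ with values in $[0,1]$, let $f_i=P_{\psi^{(s)}}^{t-i}f$. Telescoping $\nu_N^{(i)}(f_i)$ from $i=s$ to $i=t$ gives
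$$|\nu_N^{(t)}(f)-\pi(f)|\le R_t+\sum_{i=s}^{t-1}\big|\nu_N^{(i+1)}(f_{i+1})-\nu_N^{(i)}(P_{\psi^{(i)}}f_{i+1})\big|.$$
By Hoeffding's inequality conditional on $\mathcal F_i$, each summand exceeds $\epsilon/m$ with probability at most $2e^{-2N\epsilon^2/m^2}$. Hence
$$\mathbb P\Big(\max_{t_1\le t\le T}|\nu_N^{(t)}(f)-\pi(f)|>5\epsilon\Big)\to0.\tag{7}$$

Now apply the same telescoping to a $[0,1]$-valued function of $k$ chains, using the kernels $P_\psi^{\otimes k}$, and take expectations. The martingale differences vanish. Subadditivity of total variation over products and exchangeability give
$$\max_{t_1\le t\le T}\|\mathrm{Law}(X^{(t)}_{1:k})-\pi^{\otimes k}\|\le k\max_{t_1\le t\le T}\mathbb ER_t\le4k\epsilon+o(1).\tag{8}$$

Take $k=1$, fix $t\ge t_1$, and let $N\to\infty$. Proposition 2 yields $\|\bar\nu^{(t)}-\pi\|\le4\epsilon$. Together with (7) and (8), this handles all $t_1\le t\le T$. Proposition 2 handles the finitely many $t<t_1$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

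### B.2 Proof of Proposition 2

We use the coupling method of Sznitman (1991). Let $X_j^{*(t)}$ be i.i.d. chains driven by the deterministic parameters $\bar\psi^{(t)}$, with $X_j^{*(0)}=X_j^{(0)}$. Given the past, couple the steps independently over $j$. When two paired states agree, couple their proposals maximally and use a common uniform variable for acceptance.

We show by induction that $\psi^{(t)}\to\bar\psi^{(t)}$ in probability and $\mathbb P(X_1^{(t)}\ne X_1^{*(t)})\to0$. Assume both at time $t$. The law of the starred chain does not depend on $N$. Scheffé's lemma and dominated convergence therefore show that the two proposals agree with probability tending to one.

The map $\psi\mapsto\alpha_\psi(x,y)$ is continuous at $\bar\psi^{(t)}$ whenever $q_{\bar\psi^{(t)}}(x,y)>0$. This holds almost surely for the starred proposal. Hence $\mathbb E|A_1^{(t)}-A_1^{*(t)}|\to0$, and the next states agree with probability tending to one. Exchangeability and the law of large numbers give $\bar A^{(t)}\to\bar\nu^{(t)}(a_{\bar\psi^{(t)}})$ in probability, completing the induction.

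A union bound over $k$ chains now gives (2) at time $t$. The law of large numbers for the starred chains gives (3) at time $t$. ∎

### B.3 Proof of Proposition 3

The main estimate is the following lemma, proved in Section B.4.

**Lemma 6.** *Under $\mathbb P_\psi$, let $A_1,\dots,A_N$ be independent, with average $\bar A$. Suppose the laws of $A_j$ are $\ell_j$-regular on a compact interval $I$, that $N^{-1}\sum_j\ell_j\le\ell$, and that $0<3\gamma\ell<1$. Then, for every Borel set $E\subset\mathbb R$,*
$$\int_I\mathbb P_\psi\{\psi+\gamma(\bar A-\alpha_*)\in E\}\,d\psi\le\frac{|E|}{1-3\gamma\ell}.$$

**Constants.** Let $\kappa=\mathrm{KL}(\hat\pi^{(0)}\mid\pi)$. Put $B=\kappa+2+12\sqrt{cd}$ in case (a), and $B=\kappa+3$ in case (b). Call a step of the $N$ chains with parameter $\psi$ *bad* if one of the following occurs:

- $\psi\ge K$ and $\bar A>\alpha_*$;
- $\psi\le-K$ and $\bar A<\alpha_*$;
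- $N^{-1}\sum_jV(Z_j)>V_0$.

By (5), Lemma 5(3)–(4) and Chernoff's bound, we can fix $K\ge1+|\psi^{(0)}|$ and $V_0$ so that, for every $\psi$, a step started from $\pi^{\otimes N}$ is bad with probability at most $2e^{-(B+1)N}$. In case (a), take $V_0=1$.

Let $I=[-K-2,K+2]$ and $\ell=LV_0$. Choose $t_0$ with $\gamma_{t_0}\ell\le1/6$. In case (b), now choose $c$ so that $12\ell\sqrt c\le1/(t_0+1)$. With $T=\lfloor cN^2\rfloor$ and $\Gamma=\sum_{t<T}\gamma_t\le2\sqrt c\,N$, both cases give
$$(\kappa+2)N+6\ell\Gamma\le BN.\tag{9}$$

**A perturbed system.** Let $\eta=|I|e^{-N/(t_0+1)}$. Define $(\tilde\psi,\tilde X)$ by the same algorithm, except that an independent $\mathrm{Unif}[0,\eta]$ variable is added to the parameter at each of the times $0,\dots,t_0$. Let $\mathcal H_t$ be the event that
$$\prod_{j=1}^N\frac{d\hat\pi^{(0)}}{d\pi}(\tilde X_j^{(0)})\le e^{(\kappa+1)N}$$
and that none of the first $t$ steps is bad. The law of large numbers gives $\mathbb P(\mathcal H_0)\to1$. On $\mathcal H_t$ we have $|\tilde\psi^{(t)}|\le K+1+(t_0+1)\eta$, so $\tilde\psi^{(t)}\in I$ for large $N$.

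We claim that
$$\mathbb P\big(\mathcal H_t,\ (\tilde\psi^{(t)},\tilde X^{(t)})\in\cdot\,\big)\le C_t\,\mathrm{Leb}_I\otimes\pi^{\otimes N},\tag{10}$$
where
$$C_0=\frac{e^{(\kappa+1)N}}{\eta},\qquad\frac{C_{t+1}}{C_t}=\begin{cases}|I|/\eta,&t<t_0,\\ e^{6\ell\gamma_t},&t\ge t_0.\end{cases}$$
The case $t=0$ is immediate. For the induction, it suffices to apply one step to $\mathrm{Leb}_I\otimes\pi^{\otimes N}$ and discard the bad outcomes.

If $t<t_0$, the new states have marginal $|I|\pi^{\otimes N}$ before discarding, and the new parameter has conditional density at most $1/\eta$.

If $t\ge t_0$, the outputs have law $\bar\pi^{\otimes N}$ for every $\psi$. Condition on outputs with $N^{-1}\sum_jV(z_j)\le V_0$. The $A_j$ remain independent, so Lemmas 5(1) and 6 bound the density of the new parameter by $(1-3\ell\gamma_t)^{-1}\le e^{6\ell\gamma_t}$. This proves (10).

By (9), $C_t|I|\le e^{BN}$ for $t\le T$. Therefore $\mathbb P(\mathcal H_t\setminus\mathcal H_{t+1})\le2e^{-N}$, and $\mathbb P(\mathcal H_T)\to1$.

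**Removing the perturbation.** Start the original and perturbed systems from the same states. Couple their proposals maximally and use common acceptance uniforms. Say that they *separate* when some proposal or decision first differs.

Before separation and on $\mathcal H_t$, we have $|\psi^{(t)}-\tilde\psi^{(t)}|\le\Delta$, where
$$\Delta=(t_0+1)\eta\ \text{ in case (a)},\qquad\Delta=(t_0+1)\eta e^{\ell\Gamma}\ \text{ in case (b)}.$$
Indeed, in case (a) the two systems have equal acceptance probabilities. In case (b), Lemma 5(2) shows inductively that a step which is not bad multiplies the difference by at most $1+\ell\gamma_t$. In both cases $\Delta$ is exponentially small in $N$, so both parameters stay in $I$.

The probability that separation occurs at step $t$ and $\mathcal H_{t+1}$ holds is at most $2N\ell\Delta$. In case (a) this follows from (4). In case (b), condition on the perturbed proposals and write $V_j=V(z_j)\wedge V(\Phi_{\tilde\psi}z_j)$. The maximal coupling retains proposal $j$ with probability $1\wedge(q_\psi/q_{\tilde\psi})$. By Lemma 5(2), chain $j$ thus separates with probability at most $2LV_j\Delta$. Finally, $\mathcal H_{t+1}$ requires $\sum_jV_j\le NV_0$.

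Let $\mathcal G_N$ be the event that $\mathcal H_T$ holds and the systems do not separate in the first $T$ steps. Then $\mathbb P(\mathcal G_N)\to1$, and (10) gives the proposition. ∎

### B.4 Proof of Lemma 6

Extend each regular family to $\mathbb R$ by projecting $\psi$ onto $I$. Write
$$\Psi=\Psi(\psi,\xi)=\psi+\gamma\Big(\frac1N\sum_jw_j(\psi,\xi_j)-\alpha_*\Big),\qquad\mu(E)=\int_{\mathbb R}\mathbb P_\psi(\Psi\in E)\,d\psi.$$
Since $|\Psi-\psi|\le\gamma$, the number $\mu_*=\sup_s\mu([s-\gamma/N,s+\gamma/N])$ is finite.

Take a continuous, compactly supported $\varphi\ge0$. Let $\Lambda(s)=\int_{-\infty}^s\varphi$ and $J(\psi)=\mathbb E_\psi\Lambda(\Psi(\psi,\xi))$. The function $J$ is Lipschitz, with limits $0$ and $\int\varphi$ at $-\infty$ and $+\infty$.

Increasing $\psi$ by $\epsilon$ has two effects on $J$. First, at fixed $\xi$, it increases $\Psi$ by at least $(1-\gamma\ell)\epsilon$. Second, it changes the law of $\xi$, which we replace one coordinate at a time. Changing $\xi_j$ moves $\Psi$ by at most $\gamma/N$. So the $j$th replacement changes the expectation by at most
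$$\ell_j\epsilon\,\mathbb E_\psi[\Lambda(\Psi+\gamma/N)-\Lambda(\Psi-\gamma/N)]+o(\epsilon).$$
Here we used that each intermediate product law converges to $\mathbb P_\psi$ in total variation as $\epsilon\to0$. Thus, almost everywhere,
$$J'(\psi)\ge(1-\gamma\ell)\,\mathbb E_\psi\varphi(\Psi)-N\ell\,\mathbb E_\psi[\Lambda(\Psi+\gamma/N)-\Lambda(\Psi-\gamma/N)].$$
Integrating over $\psi$ and using Fubini's theorem gives
$$(1-\gamma\ell)\,\mu(\varphi)\le(1+N\ell\mu_*)\int\varphi.$$
Hence $\mu$ has a bounded density, whose essential supremum $D$ satisfies $(1-\gamma\ell)D\le1+N\ell\mu_*$. But $\mu_*\le2\gamma D/N$, so $(1-3\gamma\ell)D\le1$. ∎

### B.5 Proof of Theorem 4

**The target.** Let $I=[\log2.48,\log3.1]$. A *well* is an open interval $W$ of length $1$ or $1.01$, carrying the profile $\tau(x)=1\wedge(\mathrm{dist}(x,W^c)/\epsilon_0)$. As $\epsilon_0\to0$, the stationary acceptance rate of RWMH on an isolated well tends to
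$$2\int_0^{|W|}(1-z/|W|)\,\phi_h(z)\,dz,$$
uniformly on $I$. This limit is strictly increasing in $|W|$. Fix $\epsilon_0\le10^{-4}$ so that the rate of a long well exceeds that of a short well by a positive constant throughout $I$.

The unnormalized target equals $\tau$ on $W_\star=(0,1)$. Infinitely many blocks of wells follow from left to right, and the target vanishes between wells. Block $k$ is built from a large integer $N=N_k$ and the numbers
$$T=N^{48},\quad\gamma=N^{-24},\quad M=N^{18},\quad m=N^{11},\quad\beta=N^{-17.1},\quad\delta=N^{-3.2},$$
$$p_+=N^{-7.99},\quad p_-=N^{-10.01},\quad D_1^2=49.6\log N,\quad D_2^2=D_1^2+4.$$
It consists of wells $W_0,\dots,W_M$, with $W_0$ at distance $20$ from the preceding well. Even wells have length $1$ and odd wells have length $1.01$. Within the block, even wells are followed by a gap $D_1$ and odd wells by a gap $D_2$. On $W_i$ the unnormalized target is $\beta N^{-0.1}e^{-\beta i}\tau$.

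The block has mass at most $2N^{-0.1}$. If the $N_k$ grow quickly, we therefore obtain a bounded continuous density with $\pi(W_\star)\ge0.99$.

Fix a block and run $N$ chains. Write $X_t=X_1^{(t)}$ and $\psi_t=\psi^{(t)}$. From now on, $c$, $C$ and all implied constants are absolute. In particular, they do not depend on the other blocks or on $\hat\pi^{(0)}$. For large $N$, $\psi\in I$ and $r=0,1,2$,
$$\phi_h(D_2+3)\ge2p_-,\qquad\int_{|z|\ge D_1}(1+|z|)|\partial_\psi^r\phi_h|\le p_+,\qquad\int_{|z|\ge2D_1}(1+|z|)|\partial_\psi^r\phi_h|\le N^{-31.9}.\tag{11}$$
Call a proposal *long* if its length is at least $2D_1$. The following four lemmas are proved in Section B.6.

**Lemma 7.** *With probability $1-O(Te^{-cN})$, we have $\psi_t\in I$ for all $T/2\le t\le2T$.*

Extend the wells of the block periodically to $(W_i)_{i\in\mathbb Z}$, and let $\iota=i$ on $W_i$. Let $P_\psi^\circ$ be RWMH for the periodic measure $\tau(x)\,dx$, and let $\pi^\circ$ be this measure normalized on one period. The next lemma constructs the usual corrector of periodic homogenization.

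**Lemma 8.** *For $\psi\in I$ there is a periodic $\chi_\psi$, with $|\chi_\psi|\le0.2$, such that $u_\psi=\iota-\frac12+\chi_\psi$ satisfies $P_\psi^\circ u_\psi=u_\psi$. Its oscillation on each well is $O(p_+)$. The functions $v_\psi=\partial_\psi\chi_\psi$ and $\partial_\psi v_\psi$ are $O(1)$. For one step $X\to X'$ of $P^\circ_\psi$ started from $\pi^\circ$,*
$$\mathbb E\,v_\psi(X')=0,\qquad\mathbb E[A\,v_\psi(X')]\ge c.$$

On the support of $\pi$, let $n(x)=i$ on the block's well $W_i$. Set $n=0$ to the left of the block and $n=M$ to its right. With $g(z)=(1+z)e^{-z}$, define
$$F_\psi=\begin{cases}g(\delta),&n=0,\\ g(\delta+\beta u_\psi),&0<n<M,\\ 0,&n=M,\end{cases}\qquad\omega=-g'(\delta+\beta n)\,\mathbf 1\{0<n<M\}.$$
For $\psi\notin I$, define $F_\psi$ by projecting $\psi$ onto $I$. Let $E=W_1\cup\dots\cup W_{2m}$.

**Lemma 9.** *For $\psi\in I$,*
$$P_\psi F_\psi-F_\psi\le C\beta^2p_+\,\omega-c\beta^2p_-\mathbf 1_E-c\beta\delta p_-\mathbf 1_{W_0}+CN^{-49}.$$

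**Lemma 10.** *For $T\le t<2T$,*
$$\mathbb E[(F_{\psi_{t+1}}-F_{\psi_t})(X_{t+1})]\le-\frac{c\beta\gamma}N\,\mathbb E\,\omega(X_{t+1})+C\beta\gamma\delta\,\mathbb P(X_{t+1}\in E)+CN^{-49}.$$

Our exponents give $\beta p_+=o(\gamma/N)$ and $\gamma\delta=o(\beta p_-)$. Adding the last two bounds and using Lemma 7, we obtain
$$\mathbb E[F_{\psi_{t+1}}(X_{t+2})-F_{\psi_t}(X_{t+1})]\le-c\beta\delta p_-\,\mathbb P(X_{t+1}\in W_0)+CN^{-49}.$$
Since $0\le F_\psi\le1$, summing gives
$$\sum_{t=T}^{2T-1}\mathbb P(X_{t+1}\in W_0)\le\frac C{\beta\delta p_-}.$$

The location of $W_0$ depends only on the earlier blocks. So there is $\varrho_k>0$, not depending on $N_k$, such that $P_\psi(x,W_0)\ge\varrho_k\beta N^{-0.1}$ for $x\in W_\star$ and $\psi\in I$. Consequently,
$$\frac1T\sum_{t=T}^{2T-1}\mathbb P(X_t\in W_\star)\le C\varrho_k^{-1}N^{-0.49}+O(Te^{-cN}).$$
Choose $N_k$ so that the right side is at most $1/k$. Then $\mathbb P(X_{t_k}\in W_\star)\le1/k$ for some $t_k\in[T,2T)$. Take a continuous $f:\mathbb R\to[0,1]$ equal to $1$ on $W_\star$ and $0$ on all other wells. Then $\mathbb Ef(X_{t_k})\to0$, while Theorem 1 gives $\bar\nu^{(t_k)}(f)\to\pi(f)$. ∎

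### B.6 Proofs of Lemmas 7–10

**Proof of Lemma 7.** Distinct wells are at distance at least $20$. For every $x$ in a well,
$$a_\psi(x)\ge\int_0^1\phi_{2.5}-\epsilon_0>0.235\qquad\text{if }0.9\le h\le2.5,$$
$$a_\psi(x)\le\frac{1.01}{\sqrt{6\pi}}+\int_{|z|\ge20}\phi_9<0.233\qquad\text{if }3\le h\le9.$$
By Hoeffding's inequality, with the stated probability every $\bar A^{(t)}$ with $t\le2T$ is within $5\times10^{-4}$ of its conditional mean. On that event, $\psi_t$ increases by at least $c\gamma_t$ in the first range and decreases by at least $c\gamma_t$ in the second.

One update changes $h$ by a factor of at most $e$, so $h$ never leaves $[0.9,9]$. Since $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, it lies in $[2.48,3.1]$ from some fixed time onward. ∎

**Proof of Lemma 8.** Split $\mathcal L=P^\circ_\psi-\mathrm{Id}$ as $\mathcal L_{\rm in}+\mathcal L_{\rm out}$, according to whether a move stays in its well. Let $\Pi$ average a function over each well with weight $\tau$.

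RWMH on a single well satisfies a Doeblin condition and does not depend on $N$. Thus $\mathcal L_{\rm in}$ is invertible on bounded periodic functions in $\ker\Pi$, and the inverse and its first two $\psi$-derivatives are $O(1)$. By (11), $\mathcal L_{\rm out}$ and its first two derivatives are $O(p_+)$, both on bounded periodic functions and when applied to $\iota$.

For $Q=\iota+\theta\mathbf 1_{\rm odd}$, define
$$w=-\{\mathcal L_{\rm in}+(1-\Pi)\mathcal L_{\rm out}\}^{-1}(1-\Pi)\mathcal L_{\rm out}Q\in\ker\Pi.$$
Then $w$ is affine in $\theta$, with coefficients that are $O(p_+)$ in $C^2(I)$. The function $\mathcal L(Q+w)$ is periodic and constant on each well. Its $\pi^\circ$-mean is zero by reversibility and periodicity. It therefore vanishes once its integral against $\tau$ over $W_0$ does. That condition reads
$$\sigma_1(\theta+1)+\sigma_2(\theta-1)+e_0+\theta e_1=0.\tag{12}$$
Here $e_0,e_1=O(p_+^2)$ in $C^2(I)$ collect the contributions of $w$ and of long proposals. The coefficient $\sigma_1$ is
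$$\sigma_1=\int_{W_0}\int_{W_1}\phi_h(y-x)\{\tau(x)\wedge\tau(y)\}\,dy\,dx,$$
and $\sigma_2$ is the same integral with $W_{-1}$ in place of $W_1$.

Write the distances of $x$ and $y$ from the ends of the gap as $a/D_i$ and $b/D_i$. Dominated convergence gives
$$\frac{\epsilon_0D_i^3\sigma_i}{\phi_h(D_i)}\to\int_0^\infty\!\!\int_0^\infty(a\wedge b)\,e^{-(a+b)/h}\,da\,db\qquad\text{in }C^2(I).$$
Hence $\sigma_2/\sigma_1\to e^{-2/h}$ in $C^2(I)$. Also, $\sigma_i\ge p_-$, and the first two derivatives of $\sigma_i$ are $O(\sigma_i\log^2N)$. Since $p_+^2/p_-=N^{-5.97}$, the solution of (12) satisfies
$$\theta(\psi)\to-\tanh(e^{-\psi})\qquad\text{in }C^2(I).$$
In particular, $|\theta|\le0.39$ and $\theta'\ge c$ for large $N$.

Set $\chi_\psi=\theta\{\mathbf 1_{\rm odd}-\pi^\circ(\mathrm{odd})\}+w$, which has $\pi^\circ$-mean zero for every $\psi$. As $0.5<\pi^\circ(\mathrm{odd})<0.51$, all claims except the last follow. A step changes wells with probability at most $p_+$, so
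$$\mathbb E[A\,v_\psi(X')]=\theta'(\psi)\,\mathrm{Cov}(A,\mathbf 1_{\rm odd}(X))+O(p_+).$$
The covariance is at least $c$ by the choice of $\epsilon_0$. ∎

**Proof of Lemma 9.** On the support of $\pi$ we have $|F_\psi(y)-F_\psi(x)|\le C\beta(1+|y-x|)$. By (11), long proposals therefore contribute $O(\beta N^{-31.9})=O(N^{-49})$.

If $n(x)>M/2$, all other contributions are smaller still, because $\beta M=N^{0.9}$.

If $n(x)=0$, then $F_\psi$ is maximal at $x$. If moreover $x\in W_0$, the chain moves to $W_1$ with probability at least $p_-$, which lowers $F_\psi$ by at least $c\beta\delta$.

It remains to treat $x\in W_i$ with $1\le i\le M/2$. Put $\tilde F=g(\delta+\beta u_\psi)$ on $W_{i-1}\cup W_i\cup W_{i+1}$. If $i\ge2$, accepted proposals that are not long land in these three wells, and there $F_\psi=\tilde F$.

If $i=1$, there are two corrections. On $W_0$ we have $F_\psi\le\tilde F-c\beta\delta$, since $u_\psi\le-0.3$. Moves to the left of $W_0$ raise $F_\psi$ by at most $C\beta\delta$, and by Gaussian decay they have probability $o(1)P_\psi(x,W_0)$. The sum of the two corrections is therefore nonpositive.

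On the three wells, the acceptance probabilities of $P_\psi$ and $P_\psi^\circ$ differ by at most $\beta$, and only for moves between wells. Such moves change $\tilde F$ by $O(\beta\omega(x))$. Replacing $P_\psi$ by $P^\circ_\psi$ thus costs $O(\beta^2p_+\omega(x))$.

Finally, expand $g$ to second order. The linear term is $O(N^{-49})$, because $P^\circ_\psi u_\psi=u_\psi$ and only long proposals were omitted. The mean squared increment of $u_\psi$ over the remaining moves lies in $[cp_-,Cp_+]$. At the intermediate points, $g''(z)=(z-1)e^{-z}$ is at most $C\omega(x)$, and it is at most $-1/2$ if $x\in E$. Combining these bounds proves the lemma. ∎

**Proof of Lemma 10.** Put $s=t+1-m$ and $G=\bar A^{(t)}-\alpha_*$. On the support of $\pi$, set $v_\psi=0$ outside the block. Define the $\mathcal F_s$-measurable event
$$\mathcal E=\{m<n(X_s)\le M/2,\ \psi_s\in I\}.$$
We first show that
$$\mathbb E[G\,v_{\psi_s}(X_{t+1})\mid\mathcal F_s]\ge c/N\qquad\text{on }\mathcal E.\tag{13}$$

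Fix $j\ne1$. Over steps $s,\dots,t$, couple chains $1$ and $j$ to conditionally independent chains with the frozen kernels $P^\circ_{\psi_s}$ and $P_{\psi_s}$. The parameter moves by $O(m\gamma)$ in this period. By (4) and (11), all proposals and decisions agree except with probability
$$O(m^2\gamma+m\beta+mN^{-31.9})=O(N^{-2}).$$
When they agree and chain $1$ makes no long proposal, the acceptance probabilities differ by at most $\beta$.

Modulo the period, $P^\circ_{\psi_s}(x,\cdot)\ge p_-\pi^\circ$. After $m-1$ steps, the first frozen chain is thus within $(1-p_-)^{m-1}=O(N^{-2})$ of $\pi^\circ$. By independence and Lemma 8,
$$\mathbb E[(A_j^{(t)}-\alpha_*)\,v_{\psi_s}(X_{t+1})\mid\mathcal F_s]=O(N^{-2}),\qquad\mathbb E[(A_1^{(t)}-\alpha_*)\,v_{\psi_s}(X_{t+1})\mid\mathcal F_s]\ge c.$$
Averaging over the chains gives (13).

By Lemma 7 and (11), outside an event of probability $O(N^{-20})$, the parameters $\psi_s,\dots,\psi_{t+1}$ lie in $I$ and chain $1$ makes no long proposal in steps $s,\dots,t$. The increment in the lemma is always $O(\beta\gamma)$, so this exceptional event contributes $O(N^{-49})$.

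Outside the exceptional event, $|n(X_{t+1})-n(X_s)|\le m$. Since $m\beta/\delta\le N^{-2}$,
$$\omega(X_{t+1})=\{1+O(N^{-2})\}\,\omega(X_s)\mathbf 1_{\mathcal E}+O\big(\delta\mathbf 1_E(X_{t+1})+N^{-20}\big).\tag{14}$$
Taylor's theorem and Lemma 8 also give
$$(F_{\psi_{t+1}}-F_{\psi_t})(X_{t+1})=-\beta\gamma_t\,\omega(X_{t+1})\{G\,v_{\psi_s}(X_{t+1})+O(N^{-2})\}.$$
Substitute (14), take expectations, and use (13) together with $\gamma_t\asymp\gamma$. The expected increment is at most
$$-\frac{c\beta\gamma}N\,\mathbb E[\omega(X_s)\mathbf 1_{\mathcal E}]+C\beta\gamma\delta\,\mathbb P(X_{t+1}\in E)+CN^{-49}.$$
A second use of (14) replaces $\mathbb E[\omega(X_s)\mathbf 1_{\mathcal E}]$ by $\mathbb E\,\omega(X_{t+1})$, changing only the constants. ∎
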